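# THE SINGULAR PART OF THE COSTATE IN CONVEX CONTROL PROBLEMS OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's theorem on convex problems of Bolza with state constraints characterizes optimal arcs by costates of bounded variation. Its conclusion is sharpened for problems with a finite Hamiltonian and regular dependence on time. Between the endpoints, the singular part of a costate is confined to directions in which the Hamiltonian lacks curvature. No smoothness of the boundary, rank condition or restriction on the order of the constraints is needed. If the cost is $C^{1,\alpha}$ in an unrestricted control and the time dependence is of type $C^{1,\beta}$, the singular part charges no interior set of Hausdorff dimension below $\alpha\beta$, and this bound is sharp. For time-invariant problems with $\alpha=1$, absolutely continuous costates exist without any constraint qualification.

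**1. Introduction.** State constraints are known to produce jumps, and sometimes continuous singular variation, in the costates of a control problem. We study where such variation can occur, and how concentrated it can be, for the problem:

$$\text{Minimize}\quad F(x)=\int_0^1 f(t,x(t),u(t))\,dt+l(x(0),x(1)) \tag{1.1}$$

over absolutely continuous arcs $x:[0,1]\to R^n$ satisfying

$$\dot x(t)=A(t)x(t)+u(t)\ \text{ a.e.},\qquad x(t)\in X(t)\ \text{ for every } t. \tag{1.2}$$

Each $X(t)$ is a nonempty closed convex set. The functions $f(t,\cdot,\cdot)$ and $l$ are proper, convex and lower semicontinuous, so that control and endpoint constraints can be expressed by the value $+\infty$. Throughout the paper $A$ is summable, and

$$h(t,x,p)=\sup_u\{u\cdot p-f(t,x,u)\} \tag{1.3}$$

is finite and summable in $t$ for each $(x,p)$. This is the integrability assumption of Rockafellar [15]. The function $h$ is concave in $x$ and convex in $p$. We call the problem *time-invariant* if $A$, $f$ and $X$ do not depend on $t$.

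The main theorem of [15] says that, under three qualifications, an arc is optimal exactly when it has a costate $p$ of bounded variation. Of the singular part of $dp$ it asserts only normality to $X(t)$. It is also pointed out in [15, § 5] that a state constraint deprives the dual problem of the growth which would guarantee an absolutely continuous solution.

We show that much more is true when the data depend regularly on $t$. This regularity is an additional hypothesis, since [15] allows measurable dependence. Some such hypothesis is unavoidable: if $X(t)$ merely moves in a Lipschitz manner, every bounded nondecreasing function occurs as a costate (Example 4).

The theorem of [15] is recalled in § 2. In § 3 we formulate the time regularity, with an exponent $\beta\in(0,1]$, and estimate the translates of a costate. The main result is Theorem 2 in § 4, which requires no differentiability in $x$ or $u$. For $\beta=1$ it replaces the normal cone in the condition on the singular part, at interior times, by the cone of those normals along which $h$ is not curved. In § 5 we assume that $f$ is $C^{1,\alpha}$ along a subspace of control directions. The corresponding component of $dp$ then charges no subset of $(0,1)$ of dimension less than $\alpha\beta$, and for $\alpha=\beta=1$ it has a locally square summable density there. In § 6 we treat time-invariant problems whose cost is $C^{1,1}$ in an unrestricted control. For these, all three qualifications are removed and the costate is absolutely continuous. Sharpness is the subject of § 7.

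The duality theory of [15] was extended by Rockafellar [16] and by Pennanen and Perkkiö [12]; see [4] for recent work on nonregular mixed constraints. These papers address the existence of multipliers and the form of the conditions. Regularity has mostly been studied for finitely many smooth inequalities subject to independence or inward pointing conditions. Lipschitz estimates of this kind are due to Hager [10], Galbraith and Vinter [9], Shvartsman and Vinter [18] and, for constraints of any order, Bonnans [6]. Hölder estimates appear in [1] and [5]. Closest to Theorem 2 is the work of Frankowska [8]. She obtains continuity of the costate for a wide class of sets when the Hamiltonian is differentiable and strictly convex in normal directions, and absolute continuity for a narrower class. Many of these results cover nonconvex problems, which ours do not. On the other hand, Example 5 shows that their Lipschitz conclusions fail for general convex sets.

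For $A=0$, $f=\frac12|u|^2+f_1(x)$ and fixed endpoints, the result of § 6 belongs to the theory of Barbu [3] and Brézis [7]. Our method combines the classical comparison of a solution with its translates (see also [17]) with the monotonicity property of Hamiltonian trajectories found in [14]. To our knowledge, the dimension bound is new, as is the exclusion of singular parts for general convex sets and costs.

**2. Costates.** Let $\mathscr A$ and $\mathscr B$ be the spaces of $R^n$-valued functions on $[0,1]$ which are, respectively, absolutely continuous and of bounded variation. Functions in $\mathscr B$ are taken to be right continuous on $(0,1)$, and they may jump at $0$ and $1$. The normal cone to $X(t)$ at $x$ is $N(t,x)$. A vector measure $\mu$ is said to take values in cones $K(t)$ if $(d\mu/d|\mu|)(t)\in K(t)$ for $|\mu|$-almost every $t$.

Let $x\in\mathscr A$ satisfy (1.2). We call $p\in\mathscr B$ a *costate* for $x$ if

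$$u\in\partial_p h(t,x,p),\qquad \dot p+A^*p\in-\partial_xh(t,x,p)+N(t,x)\quad\text{a.e.}, \tag{2.1}$$

$$\text{the singular part of } dp \text{ takes values in } N(t,x(t)), \tag{2.2}$$

$$(p(0),-p(1))\in\partial l(x(0),x(1)). \tag{2.3}$$

THEOREM A [15, Thm. 5]. *Suppose that the following conditions hold.*

*Interiority: each $X(t)$ has interior points, and $\{(t,x)\mid x\in\operatorname{int}X(t)\}$ is the interior of the closure of the graph of $X$.*

*Strict feasibility: some arc $\bar x$ with $F(\bar x)<+\infty$ has $\bar x(t)\in\operatorname{int}X(t)$ for every $t$.*

*Attainability: the relative interiors of $\operatorname{dom}l$ and $D$ meet, where $D$ consists of the endpoint pairs of the arcs $x\in\mathscr A$ with $f(t,x,\dot x-Ax)<+\infty$ a.e.*

*Then an arc is optimal if and only if it has a costate.*

The theorems of §§ 3–5 hold for every costate, whether or not these three conditions are fulfilled.

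**3. An estimate for translates.** Let $s(t,\xi)=\sup\{x\cdot\xi\mid x\in X(t)\}$, and let $0<\beta\le1$.

TIME REGULARITY ASSUMPTION. *The matrix $A(t)$ is Hölder continuous with exponent $\beta$. The derivative $h_t=\partial h/\partial t$ exists, and on bounded sets it is bounded and Hölder continuous in $(t,x)$ with exponent $\beta$, uniformly in $p$. There is a constant $C$ such that, for each unit vector $\xi$, the function $\psi=s(\cdot,\xi)$ is either identically $+\infty$, or finite with*

$$|\psi(t')-\psi(t)|\le C|t'-t|,\qquad \psi(t+\tau)+\psi(t-\tau)-2\psi(t)\le C\tau^{1+\beta}\quad(\tau>0). \tag{3.1}$$

Every time-invariant problem satisfies this with $\beta=1$. Condition (3.1) also holds for translates of a fixed set along a $C^{1,\beta}$ path, and for Lipschitz multifunctions with convex graph. It puts no restriction on the shape of an individual set $X(t)$.

LEMMA 1. *Assume time regularity, and let $p$ be a costate for $x$. Then $u$ is essentially bounded, and on $(0,1)$*

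$$dp=(w-A^*p)\,dt+d\mu,\qquad -w\in\partial_xh(t,x,p)\ \text{ a.e.}, \tag{3.2}$$

*where $w$ is essentially bounded and $\mu$ is a finite measure with values in $N(t,x(t))$. The bounds for $u$ and $w$ depend only on $h$ and on bounds for $|x|$ and $|p|$.*

*Proof.* The concave-convex functions $h(t,\cdot,\cdot)$ are uniformly bounded on bounded sets. Hence so are their subgradients. The function $h$ is continuous, and $s$ is lower semicontinuous by (3.1). Therefore the sets $\partial_xh(t,x(t),p(t))$ and

$$N(t,x(t))=\{\xi\mid s(t,\xi)\le\xi\cdot x(t)\}$$

have Borel graphs. By (2.1) and the measurable selection theorem, there is a measurable $w$ with $-w\in\partial_xh$ and $\dot p+A^*p-w\in N(t,x)$ a.e. Let $\mu$ be the sum of $(\dot p+A^*p-w)\,dt$ and the singular part of $dp$. ∎

We measure the convexity of $h$ in $p$ by

$$\gamma(t,x,p,p')=h(t,x,p)+h(t,x,p')-2h\bigl(t,x,\tfrac12(p+p')\bigr)\ge0.$$

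For a given arc and costate, put $\gamma_\tau(t)=\gamma(t,x(t),p(t),p(t+\tau))$.

THEOREM 1. *Assume time regularity with exponent $\beta$, and let $p$ be a costate for $x$. If $0<a<b<1$, then*

$$\int_a^b\gamma_\tau(t)\,dt=O(\tau^{1+\beta})\quad\text{as }\tau\downarrow0. \tag{3.3}$$

*If the problem is time-invariant, then*

$$\limsup_{\tau\downarrow0}\ \tau^{-2}\int_a^b\gamma_\tau(t)\,dt\le C_0, \tag{3.4}$$

*where $C_0$ depends only on $A$, $h$ and bounds for $|x|$ and $|p|$.*

*Proof.* For any function $\varphi$ of $t$, write $\varphi_+(t)=\varphi(t+\tau)$ and $\Delta\varphi=\varphi_+-\varphi$. Let $\mu_+$ be the corresponding translate of $\mu$. The subgradient relations at $t$ and $t+\tau$ give, almost everywhere,

$$\begin{aligned}
\gamma_\tau&\le h(t,x,p_+)-h(t,x,p)-u\cdot\Delta p,\\
0&\le h(t+\tau,x_+,p)-h(t+\tau,x_+,p_+)+u_+\cdot\Delta p,\\
0&\le h(t,x,p)-h(t,x_+,p)-w\cdot\Delta x,\\
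0&\le h(t+\tau,x_+,p_+)-h(t+\tau,x,p_+)+w_+\cdot\Delta x.
\end{aligned}$$

The first line uses $h(t,x,p+\frac12\Delta p)\ge h(t,x,p)+\frac12u\cdot\Delta p$. The sum of the four lines is $\gamma_\tau\le\Delta u\cdot\Delta p+\Delta w\cdot\Delta x+R$, where

$$R=[h(t+\tau,x_+,p)-h(t,x_+,p)]+[h(t,x,p_+)-h(t+\tau,x,p_+)].$$

By (1.2), (3.2) and the product rule,

$$d(\Delta x\cdot\Delta p)=(\Delta u\cdot\Delta p+\Delta w\cdot\Delta x+Q)\,dt+\Delta x\cdot(d\mu_+-d\mu),$$

where $Q=(\Delta A\,x_+)\cdot\Delta p-(\Delta A^*p_+)\cdot\Delta x$. Thus, as measures on $(0,1-\tau)$,

$$\gamma_\tau\,dt\le d(\Delta x\cdot\Delta p)-Q\,dt+R\,dt-\Delta x\cdot(d\mu_+-d\mu). \tag{3.5}$$

Choose a Lipschitz function $\zeta\ge0$ which equals $1$ on $[a,b]$ and has compact support in $(0,1)$. For small $\tau$ we integrate $\zeta$ against the four terms on the right of (3.5).

By Lemma 1, $x$ is Lipschitz. Also $\int|\Delta p|\,dt\le\tau\|dp\|$. Hence

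$$\int\zeta\,d(\Delta x\cdot\Delta p)=-\int\dot\zeta\,\Delta x\cdot\Delta p\,dt=O(\tau^2),\qquad\int\zeta Q\,dt=O(\tau^{1+\beta}).$$

In the integral of the second bracket of $R$, replace $t$ by $t-\tau$. The two brackets then equal $\pm\tau h_t(t,x(t),p(t))+O(\tau^{1+\beta})$, so that

$$\int\zeta R\,dt=\tau\int[\zeta(t)-\zeta(t-\tau)]\,h_t(t,x,p)\,dt+O(\tau^{1+\beta})=O(\tau^{1+\beta}).$$

With $\xi=d\mu/d|\mu|$, the last term contributes

$$\int\bigl\{\zeta(t-\tau)[x(t-\tau)-x(t)]+\zeta(t)[x(t+\tau)-x(t)]\bigr\}\cdot\xi(t)\,d|\mu|(t).$$

Fix $t$ with $\xi(t)\in N(t,x(t))$ and $|\xi(t)|=1$, and let $\psi=s(\cdot,\xi(t))$. Then $x(t)\cdot\xi(t)=\psi(t)$ and $x(t\pm\tau)\cdot\xi(t)\le\psi(t\pm\tau)$. The integrand is therefore at most

$$\zeta(t)[\psi(t+\tau)+\psi(t-\tau)-2\psi(t)]+[\zeta(t-\tau)-\zeta(t)][\psi(t-\tau)-\psi(t)].$$

By (3.1) this is bounded above by a fixed multiple of $\tau^{1+\beta}$. This proves (3.3).

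In the time-invariant case $Q=R=0$, and the last term of (3.5) is a nonpositive measure. Consequently

$$\int_a^b\gamma_\tau\,dt\le(\Delta x\cdot\Delta p)(b)-(\Delta x\cdot\Delta p)(a).$$

Almost everywhere, $\tau^{-2}\Delta x\cdot\Delta p\to\dot x\cdot\dot p$. If $\xi\in N(t,x(t))$, then $\xi\cdot x(\cdot)$ has a maximum at $t$, so $\xi\cdot\dot x(t)=0$ whenever $0<t<1$ and the derivative exists. Hence

$$\dot x\cdot\dot p=\dot x\cdot(w-A^*p)\quad\text{a.e.} \tag{3.6}$$

We obtain (3.4) with $C_0=2\|\dot x\|_\infty\|w-A^*p\|_\infty$ for almost all $a$ and $b$. Enlarging the interval gives it for all $a$ and $b$. ∎

**4. Directions of the singular part.** Let $0<\alpha\le1$. From now on $q=1+1/\alpha$. We say that a unit vector $e$ is *$\alpha$-curved* at $(t,x,p)$ if there is a $c>0$ such that

$$\gamma(t',x',p',p'+re')\ge c\,r^q \tag{4.1}$$

whenever $0<r\le c$, $|e'|=1$, and $(t',x',p',e')$ is within distance $c$ of $(t,x,p,e)$. The quadruples with this property form a relatively open set. If $h$ has a continuous Hessian in $p$, then $e$ is $1$-curved exactly when $e\cdot h_{pp}e>0$.

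For a costate $p$, let $e(t)$ be a Borel version of the density of $dp$ with respect to $|dp|$, with $|e(t)|=1$. Define the Borel set

$$T_\alpha=\{t\in(0,1)\mid e(t)\text{ is }\alpha\text{-curved at }(t,x(t),p(t^-))\}.$$

THEOREM 2. *Assume time regularity with exponent $\beta$, and let $p$ be a costate for $x$. Then*

$$|dp|(Z\cap T_\alpha)=0 \tag{4.2}$$

*for every Borel set $Z$ of Hausdorff dimension less than $\alpha\beta$. If $\alpha=\beta=1$, then (4.2) holds for every Borel set $Z$ of Lebesgue measure zero.*

*Proof.* Let $\nu=|dp|$. For $\nu$-almost every $t_0$ one has

$$dp(I)/\nu(I)\to e(t_0) \tag{4.3}$$

as $I$ shrinks through intervals containing $t_0$ in their interior. On the line the differentiation theorem does not require centered intervals, because every finite family of intervals has a subfamily with the same union which covers no point more than twice.

Let $t_0\in T_\alpha$ satisfy (4.3), and let $I=(t,t+\tau]$, where $t<t_0<t+\tau$ and $\tau$ is small. Then $p(t)$ is close to $p(t_0^-)$. Moreover $p(t+\tau)-p(t)=re'$, where $e'$ is a unit vector close to $e(t_0)$ and $r\ge\frac12\nu(I)$. By convexity, the left side of (4.1) is nondecreasing in $r$. Since $r\le\|dp\|$, it follows that

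$$\gamma_\tau(t)\ge c\min(r,c)^q\ge c'\nu(I)^q,$$

with $c'>0$ independent of $t$ and $\tau$. This argument applies also when $t_0$ is an atom.

Let $E_k$ be the set of $t_0\in[1/k,1-1/k]$ such that

$$\nu((t,t+\tau))^q\le k\gamma_\tau(t)\quad\text{whenever }t<t_0<t+\tau,\ \ \tau<1/(2k).$$

These sets are closed, and we have just shown that they cover $\nu$-almost all of $T_\alpha$. It suffices to prove that the restriction $\nu_k$ of $\nu$ to $E_k$ vanishes on $Z$. An interval which misses $E_k$ has $\nu_k$-measure zero, so Theorem 1 gives

$$\int_{-\infty}^{\infty}\nu_k((t,t+\tau))^{q}\,dt=O(\tau^{1+\beta}). \tag{4.4}$$

If $\alpha=\beta=1$, the functions $\tau^{-1}\nu_k((t,t+\tau))$ are bounded in $L^2$. They converge to $\nu_k$ as distributions, so $\nu_k$ has a density in $L^2$. This proves the second assertion.

In general, by Fubini's theorem, the left side of (4.4) equals

$$\int d\nu_k(t_0)\int_{t_0-\tau}^{t_0}\nu_k((t,t+\tau))^{1/\alpha}dt\ \ge\ \frac\tau3\int\nu_k\bigl((t_0-\tfrac\tau3,t_0+\tfrac\tau3)\bigr)^{1/\alpha}d\nu_k(t_0).$$

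Hölder's inequality now yields

$$(\nu_k\times\nu_k)\{(t,t')\mid|t-t'|<\tau/3\}=O(\tau^{\alpha\beta}).$$

Hence $\iint|t-t'|^{-d}\,d\nu_k\,d\nu_k<\infty$ for $0<d<\alpha\beta$. A Borel set carrying a nonzero measure of finite $d$-energy has dimension at least $d$ [11, Chap. 8]. Thus $\nu_k(Z)=0$ if $\dim Z<\alpha\beta$. ∎

Let $N_0(t,x,p)$ be the cone consisting of $0$ and those $\xi\in N(t,x)$ for which $\xi/|\xi|$ is not $1$-curved at $(t,x,p)$.

COROLLARY. *Assume the hypotheses of Theorem A and time regularity with $\beta=1$. Then an arc $x$ is optimal if and only if it has a costate $p$ whose singular part on $(0,1)$ takes values in $N_0(t,x(t),p(t^-))$.*

*Proof.* The singular part is carried by a set of Lebesgue measure zero, so by Theorem 2 it does not charge $T_1$. Now apply Theorem A. ∎

**5. Costs which are smooth in the control.** Curvature of $h$ is dual to smoothness of $f$. Let $V$ be a subspace of $R^n$, and let $P$ be the orthogonal projection onto $V$.

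SMOOTHNESS ASSUMPTION. *For each bounded set of pairs $(x,u)$ there is a constant $C$ such that, for all $t$ and all $\eta\in V$ with $|\eta|\le1$,*

$$f(t,x,u+\eta)+f(t,x,u-\eta)\le2f(t,x,u)+C|\eta|^{1+\alpha}. \tag{5.1}$$

This holds if the control is unrestricted along $V$ and the gradient of $f$ along $V$ is Hölder continuous in $u$ with exponent $\alpha$, uniformly on bounded sets. Neither strict convexity nor differentiability in $x$ is involved.

LEMMA 2. *Assume time regularity and smoothness. On each bounded set there is a $c>0$ such that*

$$\gamma(t,x,p,p')\ge c\,|P(p'-p)|^q.$$

*In particular, every unit vector outside $V^\perp$ is $\alpha$-curved at every point.*

*Proof.* Take $u\in\partial_ph(t,x,\frac12(p+p'))$. This vector attains the supremum in (1.3) at the midpoint, and it stays in a bounded set. Use $u+\eta$ in the supremum for $p'$ and $u-\eta$ in the one for $p$. By (5.1),

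$$\gamma(t,x,p,p')\ge\eta\cdot(p'-p)-C|\eta|^{1+\alpha}.$$

Choose $\eta$ in the direction of $P(p'-p)$, with length $(|P(p'-p)|/2C)^{1/\alpha}$. We may first enlarge $C$ so that this length is at most $1$. ∎

THEOREM 3. *Assume time regularity with exponent $\beta$ and smoothness along $V$ with exponent $\alpha$. Let $p$ be a costate for $x$.*

(a) *The function $Pp$ is locally Hölder continuous on $(0,1)$ with exponent $\alpha\beta/(1+\alpha)$. The measure $|P\,dp|$ vanishes on Borel subsets of $(0,1)$ of dimension less than $\alpha\beta$.*

(b) *If $\alpha=\beta=1$, then $Pp$ is absolutely continuous on $(0,1)$ and $P\dot p$ is locally square summable there. Thus the singular part of $dp$ on $(0,1)$ takes values in $N(t,x(t))\cap V^\perp$.*

(c) *If $\alpha=1$ and the problem is time-invariant, then $\int_0^1|P\dot p|^2dt\le C_1$, where $C_1$ depends only on $A$, $f$, $V$ and bounds for $|x|$ and $|p|$.*

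*Proof.* Let $y=Pp$. By Theorem 1 and Lemma 2, for $0<a<b<1$,

$$\int_a^b|y(t+\tau)-y(t)|^q\,dt=O(\tau^{1+\beta}). \tag{5.2}$$

Let $y_\tau(t)$ be the mean of $y$ over $[t,t+\tau]$. By (5.2) and Hölder's inequality,

$$2|y_{2\tau}(t)-y_\tau(t)|=|y_\tau(t+\tau)-y_\tau(t)|=O(\tau^{\beta/q}),$$

locally uniformly in $t$. Summing over $\tau/2,\tau/4,\dots$ and using right continuity, we get $|y-y_\tau|=O(\tau^{\beta/q})$. Hence $|y(t+\tau)-y(t)|=O(\tau^{\beta/q})$, which is the asserted Hölder condition.

On $(0,1)$ the measure $|P\,dp|$ is carried by $\{t\mid Pe(t)\ne0\}$. This set lies in $T_\alpha$ by Lemma 2, so Theorem 2 completes the proof of (a).

For $\alpha=\beta=1$, (5.2) bounds the difference quotients of $y$ in $L^2(a,b)$. Since $y$ also has bounded variation, this gives (b). For (c), use (3.4) and let $a\to0$, $b\to1$. ∎

COROLLARY. *Consider the time-invariant system $\dot x=Ax+Bv+b$ with running cost $\frac12v\cdot Rv+f_1(x)$, where $R$ is positive definite and $f_1$ is finite and convex. Under the hypotheses of Theorem A, every optimal control agrees a.e. with an absolutely continuous function whose derivative is in $L^2(0,1)$.*

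*Proof.* Here $f(x,u)=f_1(x)+\min\{\frac12v\cdot Rv\mid Bv+b=u\}$. This satisfies (5.1) with $\alpha=1$ and $V$ the range of $B$. By (2.1), the optimal control is $R^{-1}B^*p=R^{-1}B^*Pp$. Apply Theorem 3(c). ∎

Active control constraints are excluded by (5.1) in the directions of $V$. They can still be handled by Theorem 2, which is local.

THEOREM 4. *Let the problem be time-invariant, with $f=f_0$ for $u\in U$ and $f=+\infty$ otherwise. Suppose that $f_0$ is finite and convex, is strictly convex in $u$, and satisfies (5.1) with $\alpha=1$ and $V=R^n$. Suppose that $U$ is the sum of a closed convex set $U_0$ and the closed ball of radius $\rho>0$ about $0$. Finally, suppose that $\xi\cdot(Ax+u)$ takes both signs on $U$ whenever $\xi$ is a nonzero normal to $X$ at $x$. Then every costate is absolutely continuous on $(0,1)$.*

*Proof.* By strict convexity, $\nabla_ph$ exists and is continuous. If $p$ jumps at $t\in(0,1)$, then $\gamma(t,x(t),p(t^-),p(t))=0$, for otherwise the integral in (3.4) would be at least of order $\tau$. So $h$ is affine along the jump and has the same gradient at both ends. Hence $u=\nabla_ph(x,p)$ is continuous on $(0,1)$.

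Fix $t\in(0,1)$ and a unit normal $\xi$ to $X$ at $x(t)$. By Theorem 2 it is enough to show that $\xi$ is $1$-curved at $(t,x(t),p(t^-))$. Since $\xi\cdot\dot x(t)=0$, neither $\xi$ nor $-\xi$ is normal to $U$ at $u(t)$.

Let $(x',p',e')$ be near $(x(t),p(t^-),\xi)$, let $r$ be small, and put $u'=\nabla_ph(x',p'+\frac12re')$. This point is near $u(t)$. If $\operatorname{dist}(u(t),U_0)<\rho$, the proof of Lemma 2 applies with $V=R^n$.

Otherwise, write $u'=u_0+\rho'\omega$, where $u_0$ is the nearest point of $U_0$, $|\omega|=1$ and $\frac34\rho\le\rho'\le\rho$. The vector $\omega$ is near a fixed unit normal to $U$ at $u(t)$. Therefore the component $e''$ of $e'$ orthogonal to $\omega$ is bounded away from $0$. For $\eta\perp\omega$ with $|\eta|\le\rho/2$, the points $u'\pm\eta-|\eta|^2\omega/\rho$ are within $\rho'$ of $u_0$, and so belong to $U$. Using them as in Lemma 2, we find

$$\gamma(t,x',p',p'+re')\ge r\,\eta\cdot e'-C|\eta|^2.$$

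The choice $\eta=re''/2C$ gives (4.1). ∎

**6. Absolutely continuous costates without qualifications.** The constant in Theorem 3(c) does not involve $X$. This allows us to dispense with the three conditions of Theorem A. We assume that $\operatorname{dom}l\subset X\times X$. This can always be arranged by redefining $l$ as $+\infty$ elsewhere, and (2.3) then refers to the redefined function.

For a time-invariant problem, the dual problem of [15, § 4] is to minimize over $\mathscr A$ the functional

$$G(p)=\int_0^1g(p,\dot p+A^*p)\,dt+l^*(p(0),-p(1)),\qquad g(p,r)=\sup_{x\in X}\{x\cdot r+h(x,p)\},$$

where $l^*$ is the conjugate of $l$.

THEOREM 5. *Let the problem be time-invariant and satisfy (5.1) with $\alpha=1$ and $V=R^n$. Let $X$ be any nonempty closed convex set, and let $\operatorname{dom}l\subset X\times X$. Then an arc $x$ satisfying (1.2), with $F(x)<+\infty$, is optimal if and only if it has a costate $p\in\mathscr A$ with $\dot p\in L^2$. Such a costate solves the dual problem, and $G(p)=-F(x)$.*

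*Proof.* By (5.1) and the finiteness of $h$, the function $f$ is finite everywhere. For arcs $z$ in $X$ and for $p\in\mathscr A$, Fenchel's inequality gives

$$f(z,\dot z-Az)+g(p,\dot p+A^*p)\ge\frac{d}{dt}(z\cdot p),$$

$$l(z(0),z(1))+l^*(p(0),-p(1))\ge z(0)\cdot p(0)-z(1)\cdot p(1).$$

The cases of equality are (2.1) and (2.3), by [13, Thms. 23.5 and 23.8]. Thus $F(z)+G(p)\ge0$, with equality exactly when $p$ is a costate for $z$. This proves sufficiency and the last assertion.

Now let $x$ be optimal. Intersect $X$ with a closed ball containing the arc in its interior, and restrict $l$ accordingly. This changes neither the normal cones along $x$ nor $\partial l(x(0),x(1))$. We may therefore take $X$ to be compact.

For $0<\varepsilon\le1$, let $X_\varepsilon$ be the closed $\varepsilon$-neighborhood of $X$. The problem with constraint $X_\varepsilon$ satisfies the hypotheses of Theorem A, since $x$ is strictly feasible and $D=R^{2n}$. By [15, Cor. 2 of Thm. 2], the arcs in $X_\varepsilon$ with $F\le c$ form a compact set in the uniform norm, for every real $c$. So the enlarged problem has an optimal arc $x_\varepsilon$, and a costate $p_\varepsilon$. The endpoints of $x_\varepsilon$ lie in $X\subset\operatorname{int}X_\varepsilon$, so $p_\varepsilon$ does not jump at $0$ or $1$. By Theorem 3, $p_\varepsilon\in\mathscr A$.

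We claim that $H(x,p)=h(x,p)+p\cdot Ax$ is constant along $(x_\varepsilon,p_\varepsilon)$; compare [14]. Dropping the index and using the notation of § 3, we have, for $\tau$ of either sign,

$$H(x_+,p_+)-H(x,p)\ge\dot x\cdot\Delta p-(w-A^*p)_+\cdot\Delta x\quad\text{a.e.}$$

Divide by $\tau$ and pass to the limit in $L^1_{\rm loc}$ from both sides. The derivative of the absolutely continuous function $H(x,p)$ is then $\dot x\cdot(\dot p-w+A^*p)$, which vanishes by (3.6).

For $y\in X_1$ there are estimates

$$f(y,u)\ge|u|-C,\qquad H(y,p)\ge|p|-C, \tag{6.1}$$

because $h$ and $f$, respectively, are bounded on bounded sets. Also $l$ is bounded below and $F(x_\varepsilon)\le F(x)$. The controls $u_\varepsilon$ are therefore bounded in $L^1$. Hence each $u_\varepsilon$ is bounded by a fixed constant on some set of positive measure. On that set $p_\varepsilon\in\partial_uf(x_\varepsilon,u_\varepsilon)$ is bounded independently of $\varepsilon$. The constants $H(x_\varepsilon,p_\varepsilon)$ are thus bounded, and (6.1) bounds the functions $p_\varepsilon$ uniformly on $[0,1]$.

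By Theorem 3(c), the $p_\varepsilon$ are bounded in $W^{1,2}$. Along a sequence $\varepsilon\to0$, they converge weakly to some $p$, while $x_\varepsilon$ converges uniformly to an arc $z$ in $X$ with

$$F(x)\le F(z)\le\liminf F(x_\varepsilon).$$

The function $g$ is convex and lower semicontinuous, and it has an affine minorant. By Fatou's lemma and convexity, $G$ is weakly lower semicontinuous on $W^{1,2}$. The dual functional $G_\varepsilon$ for $X_\varepsilon$ majorizes $G$, and $G_\varepsilon(p_\varepsilon)=-F(x_\varepsilon)$. Consequently $G(p)\le-F(x)$, and $p$ is a costate for $x$. ∎

**7. Sharpness.** The first three examples are time-invariant and come from one construction. Formula (7.2) below is conjugate to an extension formula of the kind used by Azagra, Le Gruyer and Mudarra [2].

LEMMA 3. *Let $\varphi$ be continuous on $[0,1]$, and put $\pi(t)=(\varphi(t),t)$. Suppose that either*

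(i) *$\varphi$ is nondecreasing and Hölder continuous with exponent $\alpha$, or*

(ii) *the function $M(r)=\sup_{\sigma<r<t}|\varphi(t)-\varphi(\sigma)|^q/(t-\sigma)^2$ is summable.*

*Then there are a continuous function $\theta$ and a finite, differentiable convex function $f_0$ on $R^2$ such that $\nabla f_0(0,\theta(t))=\pi(t)$ for all $t$. The conjugate of $f_0$ is finite, and $f_0$ satisfies (5.1) with $V=R^2$.*

*Proof.* We first find a continuous nondecreasing $\theta_0$ such that $|\varphi(t)-\varphi(\sigma)|^q$ is at most a constant times $\int_\sigma^t(\theta_0(r)-\theta_0(\sigma))\,dr$, for all $\sigma$ and $t$.

In case (i), take $\theta_0=\varphi$. Let $m=|\varphi(t)-\varphi(\sigma)|$, and let $K$ be the Hölder constant. Then $|\varphi(r)-\varphi(\sigma)|\ge m/2$ on a subinterval of length $(m/2K)^{1/\alpha}$ adjacent to $t$, which gives the estimate. In case (ii), take $\theta_0(t)=\int_0^tM$. The integral is then at least $\frac12|\varphi(t)-\varphi(\sigma)|^q$.

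Put $\theta(t)=\theta_0(t)+t$ and $\Theta(t)=\int_0^t\theta$. Since $q\ge2$, there is a $c>0$ with

$$c\,|\pi(t)-\pi(\sigma)|^q\le\Theta(t)-\Theta(\sigma)-\theta(\sigma)(t-\sigma). \tag{7.1}$$

Define

$$h_0(p)=\max_{0\le\sigma\le1}\bigl\{\Theta(\sigma)+\theta(\sigma)(p_2-\sigma)+c\,|p-\pi(\sigma)|^q\bigr\}. \tag{7.2}$$

By (7.1), the maximum for $p=\pi(t)$ is attained at $\sigma=t$. Hence $(0,\theta(t))\in\partial h_0(\pi(t))$. Clarkson's inequality, applied to each function in (7.2), gives

$$h_0(p+y)+h_0(p-y)\ge2h_0(p)+2c|y|^q.$$

Let $f_0=h_0^*$. It is finite and differentiable, because $h_0$ is superlinear and strictly convex. Taking conjugates in the last inequality, we get

$$f_0(u+\eta)+f_0(u-\eta)\le2f_0(u)+2\sup_y\{y\cdot\eta-c|y|^q\}=2f_0(u)+C|\eta|^{1+\alpha}.\qquad∎$$

Given $\varphi$ as in the lemma, consider the data

$$A=0,\quad f(x,u)=f_0(u)+x_2,\quad l(c_0,c_1)=\pi(0)\cdot c_0-\pi(1)\cdot c_1,\quad X=\{x\mid x_1\le0\}. \tag{7.3}$$

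All hypotheses of Theorem A hold. For the arc $x(t)=(0,\Theta(t))$, conditions (2.1) and (2.3) force $p=\pi$. If $\varphi$ is nondecreasing, then $\pi$ satisfies (2.1)–(2.3). The arc is then optimal, and $\pi$ is its only costate.

*Example* 1. Let $\alpha<1$, and let $\varphi$ be the Cantor function of the symmetric Cantor set with contraction ratio $2^{-1/\alpha}$. It satisfies (i). The costate has a nonzero singular part carried by a set of dimension exactly $\alpha$. Thus for $\beta=1$ the dimension bound in Theorems 2 and 3 is sharp, and absolute continuity can fail for every $\alpha<1$.

*Example* 2. Let $\alpha=1$, and let $\varphi$ be any nondecreasing function in $W^{1,2}$. Then $M$ is at most the square of the Hardy–Littlewood maximal function of $\dot\varphi$, so (ii) holds. Every such $\varphi$ is therefore a component of a unique costate, and the space $L^2$ in Theorem 3 cannot be made smaller.

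For arbitrary $\alpha$, take $\varphi(t)=\operatorname{sgn}(t-\frac12)|t-\frac12|^\kappa$ with $1/q<\kappa\le2/q$. Treating separately the intervals longer and shorter than $\frac12|r-\frac12|$, one finds $M(r)\le C|r-\frac12|^{\kappa q-2}$. So (ii) holds, and the Hölder exponent $1/q=\alpha/(1+\alpha)$ in Theorem 3(a) is best possible for $\beta=1$. We do not claim this for $\beta<1$.

*Example* 3. Let $\alpha<1$, so that $2/q<1$. Choose $\varphi$ Hölder continuous with exponent $2/q$ but of unbounded variation. Then $M$ is bounded. In (7.3), replace $X$ by the line $x_1=0$ and restrict $l$ to $X\times X$. For any arc $z=(0,\Theta+y)$,

$$F(z)-F(x)\ge\int_0^1(t\dot y+y)\,dt-y(1)=0.$$

Thus $x$ is optimal. But (2.1) forces $p=\pi$ a.e., so there is no costate even in $\mathscr B$. Theorem 5 therefore fails for every $\alpha<1$.

*Example* 4. Let $n=1$, $A=0$ and $X(t)=(-\infty,\Theta(t)]$, where $\dot\Theta=\theta$ is bounded and nondecreasing. With $f=\frac12u^2$ and a suitable linear $l$, the arc $x=\Theta$ is optimal and its costate is $\theta$. So Lipschitz motion of $X(t)$ alone permits arbitrary monotone costates.

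Now let $\beta<1$. Let $\varphi$ be the Cantor function of the symmetric Cantor set $Z$ of dimension $d=\alpha\beta$. We need a strictly increasing $\theta$, Hölder continuous with exponent $\beta$, such that

$$|\varphi(t)-\varphi(\sigma)|\le C|\theta(t)-\theta(\sigma)|^\alpha. \tag{7.4}$$

For $\alpha=1$, take $\theta(t)=\varphi(t)+t$. For $\alpha<1$, take $\dot\theta=\operatorname{dist}(t,Z)^{\beta-1}$. In an interval $I$, the points within $\rho\le|I|$ of $Z$ have measure at most $C\rho^{1-d}|I|^d$. Since $d<\beta$, summation over dyadic $\rho$ gives $\int_I\dot\theta\le C|I|^\beta$. If $I$ meets $Z$, then $\int_I\dot\theta\ge|I|^\beta$, while $\varphi$ increases by at most $C|I|^d$ on $I$. If $I$ misses $Z$, then $\varphi$ is constant there. This proves (7.4).

Let $f=f_0(u)$, where $f_0'=\varphi\circ\theta^{-1}$ on the range of $\theta$, continued with slope $1$ outside it. Let $l(c_0,c_1)=\varphi(0)c_0-\varphi(1)c_1$. Time regularity and smoothness hold with exponents $\beta$ and $\alpha$. The arc $x=\Theta$ is optimal, and its only costate is $\varphi$. Together with Example 1, this shows that the dimension $\alpha\beta$ is attained whenever $\alpha\beta<1$.

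*Example* 5. The exponent $2$ cannot be improved even in the corollary of Theorem 3. Consider the system

$$\dot x_1=x_2,\qquad\dot x_2=v_1,\qquad\dot x_3=v_2,\qquad\dot x_4=1,$$

with running cost $\frac12|v|^2$. For $k\ge2$, put

$$\varepsilon_k=2^{-k^2},\qquad\delta_k=2^{-k}\varepsilon_k^2,\qquad t_k=\tfrac12-2^{-k},\qquad I_k=[t_k,t_k+\delta_k].$$

Let $a$ solve the linear equation $\ddot a=\lambda$, $a(0)=1$, $\dot a(0)=0$, where $\lambda=a/\varepsilon_k^2$ on $I_k$ and $\lambda=0$ elsewhere. Since $\sum\delta_k/\varepsilon_k^2=\frac12$, we have $1\le a\le2$.

Define an arc, starting from the origin with $\dot x_3(0)=0$, by $\ddot x_1=-a$, and by $\ddot x_3=\varepsilon_k\lambda$ on $I_k$, $\ddot x_3=0$ elsewhere. The function $y_k=x_1+\varepsilon_kx_3$ is affine on $I_k$, say $y_k=\sigma_kt+c_k$ there. The slopes $\sigma_k$ are bounded. Let

$$X=\{x\in R^4\mid x_1+\varepsilon_kx_3-\sigma_kx_4\le c_k\ \text{ for all }k\ge2\},$$

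and fix the endpoints at those of the arc.

We check that the arc lies in $X$. Since $\varepsilon_k\le\varepsilon_j$ for $j\le k$, the function $y_k$ is concave on $[0,t_{k+1}]$. For $t\ge t_{k+1}$,

$$\dot y_k(t)-\sigma_k\le-(t-t_k-\delta_k)+\varepsilon_k\sum_{j>k}2\delta_j/\varepsilon_j\le-(t-t_{k+1}).$$

Hence $y_k\le\sigma_kt+c_k$ on $[0,1]$, with slack at least $\frac18$ at $t=1$. The slack at $t=0$ is at least $\frac1{32}$, because $\ddot y_k\le-1$ on $[0,\frac14]$. Subtracting $t^2(1-t)^2$ from $x_1$, and its derivative from $x_2$, thus produces a strictly feasible arc. The set $D$ is affine and contains the endpoint pair, so all hypotheses of Theorem A hold.

Let $p=(\dot a,-a,\dot x_3,p_4)$, where $\dot p_4=-\sigma_k\lambda$ on $I_k$ and $\dot p_4=0$ elsewhere. Then $v=(p_2,p_3)$. Also $\dot p+A^*p$ equals the normal vector $\lambda\,(1,0,\varepsilon_k,-\sigma_k)$ on $I_k$, and it vanishes elsewhere. So $p$ is a costate, and the arc is optimal. It is the only optimal arc, by strict convexity in $v$.

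Across $I_k$, the control $v_2$ increases by at least $\delta_k/\varepsilon_k=2^{-k/2}\delta_k^{1/2}$, where $\delta_k=2^{-k-2k^2}$. Near $t=\frac12$ it therefore satisfies no Hölder condition with exponent greater than $\frac12$, and its derivative belongs to no $L^r$ with $r>2$.
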